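# Near-Exact Bayesian Changepoint Filtering with a Polylogarithmic Beam

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Bayesian changepoint filtering keeps one hypothesis for every possible start of the current segment, so it takes quadratic time on $T$ observations. Implementations prune this set, with no worst-case control of the accumulated error. We give a deterministic filter that keeps polylogarithmically many hypotheses and reproduces every posterior density, prediction and marginal likelihood of the exact filter to relative error $T^{-c}$, for any constant $c$. The guarantee holds on individual sequences and needs no convexity. For exponential families with $d$ sufficient statistics and logarithmic redundancy, $O(\log^{d+1}T)$ hypotheses suffice, and we show that the exponent $d+1$ is optimal. A polylogarithmic number also suffices for uniformly analytic models of fixed dimension, whereas finitely differentiable models can require polynomially many.

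## 1 Introduction

The Bayesian changepoint filter is a basic tool for data whose distribution changes abruptly. It is used in time series analysis [1, 2, 3], genome segmentation [4], universal source coding [5, 6] and online learning [7, 8]. The filter is a mixture with one component, or *hypothesis*, for each possible time of the latest change. Round $t$ therefore involves $t$ hypotheses, and $T$ rounds take $\Theta(T^2)$ time. Faster methods keep only a small set of hypotheses, which we call a *beam*. They face two difficulties: (1) a hypothesis with negligible weight can become dominant later, and (2) each pruning error feeds into all later rounds.

One line of work chooses the beam from the data. Hypotheses are dropped when their weight is small [3, 9], or are resampled so that the error of a single step is small [4]. These methods have no bound on the accumulated error for an arbitrary sequence. Exact pruning rules exist for the related problems of optimal segmentation and likelihood-ratio testing [10, 11], but their speed guarantees assume random data. A grid on the parameter space avoids pruning, but needs polynomially many points to resolve posteriors of width $T^{-1/2}$.

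A second line fixes the beam in advance and asks only for small regret. Schedules with $O(\log T)$ hypotheses lose a factor $\log T$ relative to the regret bound of the exact filter [7, 12, 13], and they remain in use in recent work [14]. György, Linder and Lugosi [8] reduce the loss to a constant factor with $O(T^\gamma\log T)$ hypotheses, for any $\gamma>0$. Other trade-offs appear in [15, 16]. The schemes that attain the optimal leading constant [17] on individual sequences use the full quadratic recursion [5, 6].

This work leaves open whether the quadratic cost is necessary:

> Can polylogarithmically many hypotheses reproduce the exact filter on every sequence?

We show that they can, for fixed-dimensional exponential families and analytic models with logarithmic redundancy. Our filter approximates the posterior itself, pointwise and in relative error. It therefore inherits the predictions, the changepoint probabilities and the regret bounds of the exact filter, including their constants. To our knowledge, no such approximation guarantee was known even for Bernoulli data or for changes in a Gaussian mean.

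The filter measures each hypothesis against the predictions that the pruned filter has itself made. On this scale no parameter gains much on any interval, so the hypotheses are almost monotone in their age. A determinant argument then splits them into a few groups. Within a group, one hypothesis can be removed and the others reweighted, with almost no change to the mixture.

The tools have earlier sources. Removing atoms while preserving moments is Carathéodory's construction. It has been used for recombination in cubature and filtering [18, 19] and for approximating Gaussian mixtures [20]. The determinant argument is the one behind barycentric spanners [21], and grouping suffixes by slowly changing statistics is the idea of smooth histograms [22]. What we add is a proof that the hypotheses of a changepoint filter always admit such a grouping, with an error that is small relative to the filter at every parameter value.

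Our contributions are a beam filter (Section 4), approximation guarantees for exponential families and analytic models (Sections 5.1 and 5.2), their consequences for smoothing and regret (Section 5.3), and lower bounds on the size of the beam (Section 5.4).

## 2 Preliminaries

Logarithms are natural unless a base is shown. For positive numbers or functions, $u\approx_\varepsilon v$ means $e^{-\varepsilon}v\le u\le e^{\varepsilon}v$ pointwise. For a polynomial $p$, the norm $\|p\|$ is the sum of the absolute values of its coefficients. This norm is submultiplicative, and it bounds $|p|$ on $[-1,1]^d$.

**Changepoint Model.** Let $\pi$ be a prior on a measurable space $\Theta$, and let $T\ge2$. Before round $t$, the parameter is redrawn from $\pi$ with probability $h_t$, independently of the past. Otherwise it stays unchanged. We have $h_1=1$ and $h_t\in[h,1-h]$ for $t\ge2$, where $h>0$.

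The observation in round $t$ has log-likelihood $f_t:\Theta\to\mathbb R$, which may depend on covariates and on earlier observations. We treat $f_1,\dots,f_T$ as an arbitrary sequence, so the data need not come from the model. For $a\le b$, define

$$F_{a:b}=\sum_{s=a}^{b-1}f_s,\qquad M_{a:b}=\int e^{F_{a:b}}\,d\pi .$$

We call $M_{a:b}$ a *segment evidence*.

**Exact Filter.** Starting from $P_1=1$ and $Z_0=1$, the exact filter computes

$$Z_t=\int P_t\,e^{f_t}\,d\pi,\qquad P_{t+1}=(1-h_{t+1})P_t\,e^{f_t}+h_{t+1}Z_t. \tag{1}$$

Here $Z_t$ is the marginal likelihood of the first $t$ observations, and $q_t=Z_t/Z_{t-1}$ is the predictive density of observation $t$. We have $\int P_t\,d\pi=Z_{t-1}$. The function $Q_t=P_t/Z_{t-1}$ is the posterior density, with respect to $\pi$, of the parameter in round $t$ given the earlier observations.

Unrolling (1) gives one hypothesis for each start time:

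$$P_t=\sum_{a=1}^{t}w_{a,t}\,e^{F_{a:t}},\qquad w_{a,t}=h_aZ_{a-1}\prod_{s=a+1}^{t}(1-h_s). \tag{2}$$

Equivalently, taking the expectation over the random segmentation of rounds $1,\dots,t$,

$$Z_t=\mathbb E\prod_{\text{segments }[a,b)}M_{a:b}. \tag{3}$$

**Model Class.** Our main theorem makes two assumptions.

**Assumption 1 (polynomial log-likelihoods).** There is a measurable map $\psi:\Theta\to[-1,1]^d$ such that $f_t=p_t\circ\psi$ for all $t$. Each $p_t$ is a polynomial of total degree at most $m$ with $\|p_t\|\le B$, where $d,m,B\ge1$.

**Assumption 2 (bounded redundancy).** There is $L\ge0$ such that $e^{F_{a:b}(\theta)}\le e^{L}M_{a:b}$ for all $\theta\in\Theta$ and $1\le a\le b\le T+1$.

The case $m=1$ covers exponential families with bounded natural parameters, including curved families. Assumption 2 says that the Bayes mixture without changepoints has regret at most $L$ on each segment. It holds with $L=O(d\log T)$ on a cube if the prior density is bounded below and the $f_t$ are $T^{O(1)}$-Lipschitz. A much larger $L$ can be needed when the data fall far into a light tail of the prior.

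We identify a polynomial $p$ with the function $p\circ\psi$ on $\Theta$.

**Computation.** We count operations on real numbers. We also count calls to a routine $\mathrm{Ev}$ that computes segment evidences. Given $G=F_{a:b}+\text{constant}$, it returns a number $\mathrm{Ev}(G)\approx_\eta\int e^G d\pi$, where $\eta$ is set in (5). The exact filter makes $t$ such calls in round $t$. For conjugate models, a call evaluates a closed-form expression.

## 3 Beam Filtering

**Beam States.** A beam in round $t$ is a set $\mathcal B\subseteq\{1,\dots,t\}$ of start times. Each $a\in\mathcal B$ carries a coefficient $c_a>0$ and a polynomial $G_a$, which equals $F_{a:t}$ plus a constant. The beam represents the function

$$\tilde Q_t=\sum_{a\in\mathcal B}c_a\,e^{G_a}.$$

Thus $\tilde Q_t$ is a positive combination of the hypotheses in (2), although its weights may differ from theirs.

**Beam Scores.** Let $\tilde q_t$ be the prediction computed from the beam, and let $\tilde Z_t=\prod_{s\le t}\tilde q_s$. We define

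$$g_t=p_t+\log(1-h_{t+1})-\log\tilde q_t,\qquad G_{a:b}=\sum_{s=a}^{b-1}g_s, \tag{4}$$

and take $G_a=G_{a:t}$ in round $t$. Up to the hazard terms, $G_{a:b}(\theta)$ is the advantage of the parameter $\theta$ over the beam filter on rounds $a,\dots,b-1$.

**Beam Errors.** A small error in total variation can grow, because later data may concentrate where the error lies. A pointwise relative error cannot grow, because (1) is linear and positive. We therefore need a relative error of order $\delta/T$ in each round to obtain a total error $\delta$. The newest hypothesis contributes a constant of at least $h$ to the mixture, so a uniform additive error of order $h\delta/T$ is enough.

## 4 Algorithm

Given an accuracy $\delta\in(0,1]$, set

$$\eta=\frac{\delta}{4T},\qquad \Lambda=\Big\lceil L+\log\frac{32T^2}{h\delta}\Big\rceil,\qquad D=\binom{m+d}{d},\qquad k=64D\Lambda, \tag{5}$$

$$N=\binom{km+d}{d},\qquad K=1+\big\lfloor D\log_2\big(4T(B+\Lambda)\big)\big\rfloor,\qquad W=K(N+1). \tag{6}$$

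Here $D$ and $N$ are the dimensions of the spaces of polynomials of degree at most $m$ and $km$. The number $K$ bounds the number of groups, and $W$ is the capacity of the beam. Let $E_k(x)=\sum_{j=0}^k x^j/j!$.

**Algorithm 1: Beam filter**

1. Set $\mathcal B=\{1\}$, $c_1=1$ and $G_1=0$.
2. For $t=1,\dots,T$:
   1. Compute $\tilde q_t=\sum_{a\in\mathcal B}c_a\,\mathrm{Ev}(G_a+p_t)$.
   2. Add $g_t$ from (4) to every $G_a$.
   3. Insert $t+1$ into $\mathcal B$, with $c_{t+1}=h_{t+1}$ and $G_{t+1}=0$.
   4. If $|\mathcal B|>W$, *group* the beam and *reweight* $N+2$ members of a largest group.

### 4.1 Grouping

**Insight.** We would like to replace $e^{G_a}$ by $E_k(G_a)$, since the latter lies in a space of dimension $N$. This fails where $G_a$ is very negative. We therefore seek groups with the following property: at each $\theta$, either every member has a negligible value, or no member has a very negative score. The shifted scores $H_a=2\Lambda-G_a$ are positive on $\Theta$, and it is enough that they be comparable within each group.

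**Procedure.** Maintain a basis $b_1,\dots,b_D$ of the polynomials of degree at most $m$, starting from the monomials. Scan the beam from the latest start time to the earliest. For each $a$, write $H_a=\sum_i\lambda_ib_i$.

- If some $|\lambda_i|>2$, replace that $b_i$ by $H_a$ and open a new group containing $a$.
- Otherwise add $a$ to the current group, opening one if none exists.

### 4.2 Reweighting

Let $J$ be a set of $N+2$ members of one group. Find $u\in\mathbb R^J\setminus\{0\}$ such that

$$\sum_{a\in J}u_a=0,\qquad \sum_{a\in J}u_a\,E_k(G_a)=0\ \text{ as a polynomial}. \tag{7}$$

These are $N+1$ homogeneous linear equations, so a solution exists. By the first equation, it has a positive entry. Let $\tau=\min\{c_a/u_a:u_a>0\}$, and replace $c_a$ by $c_a-\tau u_a$ for $a\in J$. The coefficients stay nonnegative, their sum is unchanged, and at least one becomes zero. Remove those that do.

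**Discussion.** Grouping and reweighting use only linear algebra on coefficients. They never optimize over $\Theta$, and the prior enters only through $\mathrm{Ev}$ and $L$. The hypothesis removed need not have small weight. Table 1 compares the filter with earlier ones.

*Table 1: Changepoint filters for models with a continuous parameter of fixed dimension.*

| Algorithm | Hypotheses | Guarantee on individual sequences |
|---|---|---|
| full recursion [2–6] | $T$ | exact |
| truncation or resampling [3, 4, 9] | tunable | none for the accumulated error |
| logarithmic schedules [7, 12, 13] | $O(\log T)$ | regret bound within a factor $O(\log T)$ |
| denser schedules [8] | $O(T^\gamma\log T)$ | regret bound within a constant factor |
| Algorithm 1 | $\mathrm{polylog}\,T$ | posterior and likelihood within a factor $1\pm T^{-c}$ |

## 5 Theoretical Guarantees

Theorem 1 bounds the error and the cost of Algorithm 1. Theorem 2 extends it to analytic models. Theorems 3 and 4 show that the exponent for exponential families cannot be reduced, and that finite smoothness cannot replace analyticity. The proofs are in the appendices.

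Throughout, $d$ is fixed. By the *polynomial regime* we mean that $1/h$, $1/\delta$, $B$ and $e^L$ are all $T^{O(1)}$, so that $\Lambda=O(\log T)$.

### 5.1 Guarantees for Polynomial Log-Likelihoods

The following guarantee is deterministic and holds in all rounds at once.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\tilde Z_t\approx_{\delta/2}Z_t,\qquad \tilde q_t\approx_\delta q_t,\qquad \tilde Q_{t+1}\approx_\delta Q_{t+1}\ \text{ on }\Theta$$

*for all $t\le T$. It keeps at most $W$ hypotheses between rounds. Each round takes at most $W$ calls to $\mathrm{Ev}$ and $O(N^3+WD^3)$ other operations. For fixed $m$ in the polynomial regime, $W=O(\log^{d+1}T)$, and the number of other operations is $O(\log^{3d}T)$.*

Unbounded natural parameters are handled by restricting the prior to a set that carries almost all of every segment posterior. The unrestricted closed form then serves as $\mathrm{Ev}$. We record two standard cases.

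**Corollary 1.** *Let $1/h,1/\delta\le T^{O(1)}$. In each of the following models, numbers $\tilde Z_t\approx_\delta Z_t$ can be computed online with $\mathrm{polylog}\,T$ time and memory per round.*

1. *Markov sources of fixed order over a fixed finite alphabet, with independent Dirichlet$(\frac12,\dots,\frac12)$ priors, on every sequence.*
2. *Observations $N(\mu,I_d)$ with prior $\mu\sim N(0,s^2I_d)$, where $1\le s\le T^{O(1)}$, on every sequence with $\max_t\|y_t\|_2=O(s\sqrt{\log T})$.*

### 5.2 Guarantees for Analytic Models

Finite-dimensional sufficient statistics are not necessary. An analytic log-likelihood is very close to a polynomial of degree $O(\log T)$, and $W$ is polynomial in the degree. For $\rho>1$, let $\mathcal E_\rho\subset\mathbb C$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $\rho$.

**Theorem 2.** *Let $\Theta=[-1,1]^d$, and let $\pi$ have a density bounded below by a positive constant. Fix $\rho>1$. Suppose that every $f_t$ extends holomorphically to $\mathcal E_\rho^d$ with modulus at most $B_0$, and that $B_0,1/h,1/\delta\le T^{O(1)}$. Run Algorithm 1 on truncated Chebyshev expansions of the $f_t$, using evidences of the original model that are accurate to a factor $e^{\pm\eta/2}$. Then*

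$$\tilde Z_t\approx_\delta Z_t,\qquad \tilde Q_{t+1}\approx_{2\delta}Q_{t+1}$$

*for all $t\le T$, with $O\big((\log T)^{d^2+3d+1}\big)$ hypotheses and evidence calls per round.*

The analyticity condition holds whenever the log-likelihood is jointly real-analytic in the parameter and the data, and both range over compact sets. Examples include logistic regression, Student-$t$ regression, Gaussian mixtures with unknown means, and fixed-size networks with analytic activations. These likelihoods may be multimodal or non-identifiable. For such models the theorem bounds the number of evidence computations, and makes no claim about the cost of one computation.

### 5.3 Smoothing and Regret

Running the filter forwards and backwards gives retrospective changepoint probabilities. The error is relative, so even very small probabilities are accurate.

**Corollary 2.** *Under Assumptions 1 and 2, two runs of Algorithm 1 and $O(T)$ further operations compute $\Pr(\text{change before round }t\mid\text{all }T\text{ observations})$ for every $t$, each within a factor $e^{\pm3\delta/2}$.*

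The filter also keeps the regret bound of the full recursion on every interval.

**Corollary 3.** *Under Assumptions 1 and 2, let $h_t=1/T$ for $t\ge2$, and let $\bar q_t$ be $\tilde q_t$ normalized over the possible observations. For all $1\le a<b\le T+1$,*

$$\sum_{t=a}^{b-1}-\log\bar q_t\ \le\ -\log M_{a:b}+\log T+1+2\delta .$$

*The term $\log T$ can be omitted when $a=1$.*

Both corollaries hold in the settings of Corollary 1 and Theorem 2, with $\delta$ multiplied by a constant. For a Markov source with $S$ contexts and $A$ symbols, the redundancy is therefore at most $\frac{S(A-1)}2\log n+O(1)$ for each segment of length $n$, plus $\log T$ for each change. These are the per-parameter and per-change costs in Merhav's lower bound [17].

### 5.4 Lower Bounds

The first lower bound allows any positive mixture from the conjugate family. It therefore covers methods that merge hypotheses or move their parameters, as well as those that prune. The likelihood is that of observing no events in a Poisson model with rate $\langle\phi_t,\theta\rangle$.

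**Theorem 3.** *Let $\pi$ be uniform on $[0,1]^d$, let $h_t=1/T$ for $t\ge2$, and let $\delta=T^{-2}$. For large $T$, there are $n<T$ and log-likelihoods $f_t(\theta)=-\langle\phi_t,\theta\rangle$ with $\phi_t\in[0,\infty)^d$ such that the following hold.*

1. *Assumptions 1 and 2 are satisfied with $m=1$, $B=T$ and $L=\log T$.*
2. *Any $R(\theta)=\sum_{i=1}^{W'}c_ie^{-\langle s^{(i)},\theta\rangle}$ with $c_i\ge0$, $s^{(i)}\in[0,\infty)^d$ and $R\approx_\delta Q_{n+1}$ has*

$$W'=\Omega\!\left(\frac{\log^{d+1}T}{(\log\log T)^d}\right).$$

*For $d=1$, the bound improves to $\Omega(\log^2T)$.*

Theorem 1 is thus tight up to a constant for $d=1$, and up to powers of $\log\log T$ for every $d$. The second lower bound shows that no finite number of derivatives is enough in Theorem 2.

**Theorem 4.** *Fix an integer $r\ge1$. Let $\pi$ be uniform on $[0,1]$, let $h_t=1/T$ for $t\ge2$, and let $\delta=T^{-2}$. For large $T$, there are $n<T$ and log-likelihoods with $\|f_t\|_{C^r}\le1$ that satisfy Assumption 2 with $L=1$ and have the following property. Any linear combination $R$ of the hypotheses $e^{F_{a:n+1}}$ with $R\approx_\delta Q_{n+1}$ uses $\Omega(T^{1/r})$ of them.*

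Both bounds concern the number of components needed to approximate the posterior pointwise. They are not time lower bounds for arbitrary algorithms.

## 6 Conclusion

We have shown that a polylogarithmic beam can reproduce the Bayesian changepoint filter to inverse-polynomial accuracy on individual sequences. For the conjugate models of Corollary 1, this reduces filtering and smoothing from quadratic to near-linear time. The filter groups hypotheses with comparable scores and removes them by reweighting. For exponential families, we have determined the optimal exponent of the beam size. The best exponent for analytic models remains open, and we have not studied the stability of reweighting in floating-point arithmetic.

## A Analysis of the Beam Filter

We prove Theorem 1 by induction on the round. Accurate predictions so far imply bounded scores (Lemma 1). Bounded scores imply a good grouping (Lemma 2). A good grouping makes the next reweighting accurate (Lemma 3).

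### A.1 Bounded Scores

Let $V=4T(B+\Lambda)$.

**Lemma 1.** *Let $t\le T$, and suppose that $\tilde Z_s\approx_{\delta/2}Z_s$ for all $0\le s\le t$. Then for all $1\le a\le b\le t+1$,*

$$G_{a:b}\le\Lambda\ \text{ on }\Theta,\qquad \|2\Lambda-G_{a:b}\|\le V.$$

*Proof.* Integrating (2) and keeping one term gives

$$Z_{b-1}\ \ge\ h\,Z_{a-1}\,M_{a:b}\prod_{s=a+1}^b(1-h_s).$$

By (4), this inequality and Assumption 2,

$$e^{G_{a:b}}=\frac{\tilde Z_{a-1}}{\tilde Z_{b-1}}\,e^{F_{a:b}}\prod_{s=a+1}^b(1-h_s)\ \le\ \frac{e^{\delta}}{h}\cdot\frac{e^{F_{a:b}}}{M_{a:b}}\ \le\ \frac{e^{L+1}}{h}\ \le\ e^\Lambda .$$

Since $|f_s|\le B$, we have $|\log q_s|\le B$, and hence $|\log\tilde q_s|\le B+1$ for $s\le t$. Also $|\log(1-h_{s+1})|\le\log(1/h)\le\Lambda$. Therefore $\|g_s\|\le2B+1+\Lambda$, and

$$\|2\Lambda-G_{a:b}\|\le2\Lambda+T(2B+1+\Lambda)\le V. \qquad\square$$

### A.2 Grouping

The next two lemmas concern step 2.4 of round $t$, where $G_a=G_{a:t+1}$. Both assume the hypothesis of Lemma 1.

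**Lemma 2.** *The procedure of Section 4.1 creates at most $K$ groups. For each group and each $\theta\in\Theta$, at least one of the following holds:*

1. *$G_a(\theta)\le-\Lambda$ for every member $a$.*
2. *$-16D\Lambda\le G_a(\theta)\le\Lambda$ for every member $a$.*

*Proof.* Consider the matrix whose columns are the coefficient vectors of $b_1,\dots,b_D$. It starts as the identity. Replacing $b_i$ by $H_a=\sum_j\lambda_jb_j$ multiplies the determinant by $\lambda_i$. Each replacement thus preserves the basis property and more than doubles the absolute determinant. Every column has Euclidean norm at most $V$, so Hadamard's inequality bounds the absolute determinant by $V^D$. There are therefore at most $D\log_2V$ replacements, and at most $K$ groups.

By Lemma 1, $H_a\ge\Lambda\ge1$ on $\Theta$. For $a\le a'$,

$$G_a=G_{a:a'}+G_{a'}\le\Lambda+G_{a'},\qquad\text{so}\qquad H_{a'}\le H_a+\Lambda\le2H_a. \tag{8}$$

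Fix a group. Let $s$ be its first member in the scan, which is its latest start time, and let $a$ be any member. Just after $a$ is processed, $H_a$ is a combination of the current basis with coefficients in $[-2,2]$. No replacement has occurred since $s$ was processed. Each basis element is therefore either a monomial or some $H_{a'}$ with $a'\ge s$. A monomial has absolute value at most $1\le H_s$ on $\Theta$, and $0<H_{a'}\le2H_s$ by (8). Hence

$$H_a\le4D\,H_s\quad\text{on }\Theta. \tag{9}$$

If $G_s(\theta)\le-2\Lambda$, then (8) gives the first alternative. Otherwise $H_s(\theta)<4\Lambda$, and (9) gives $G_a(\theta)\ge2\Lambda-16D\Lambda$. Together with Lemma 1, this gives the second alternative. $\square$

### A.3 Reweighting

**Lemma 3.** *Let $c$ and $c'$ be the coefficients before and after reweighting. Then, on $\Theta$,*

$$\Big|\sum_a(c'_a-c_a)e^{G_a}\Big|\le2e^{-\Lambda}\sum_ac_a .$$

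*Proof.* The two vectors are nonnegative, have the same sum, and differ only on $J$. Thus $\sum_{a\in J}|c'_a-c_a|\le2\sum_ac_a$. Fix $\theta$. Under the first alternative of Lemma 2, $e^{G_a(\theta)}\le e^{-\Lambda}$ for all $a\in J$, and the claim follows.

For the second alternative, let $x\in[-16D\Lambda,\Lambda]$. Taylor's theorem and the inequality $j!\ge(j/e)^j$ give

$$|e^x-E_k(x)|\le e^\Lambda\frac{(16D\Lambda)^{k+1}}{(k+1)!}\le e^\Lambda\Big(\frac e4\Big)^{k+1}\le e^{-\Lambda},$$

because $k=64D\Lambda$. By (7), $\sum_{a\in J}(c'_a-c_a)E_k(G_a)=0$. Subtracting this identity from the sum in the statement proves the claim. $\square$

### A.4 Proof of Theorem 1

Let $\tilde P_t=\tilde Z_{t-1}\tilde Q_t$. We show that, at the start of round $t$:

- (a) $\tilde P_t\approx_{2(t-1)\eta}P_t$;
- (b) $\tilde Z_s\approx_{2s\eta}Z_s$ for all $s<t$;
- (c) $\sum_ac_a\le t$ and $|\mathcal B|\le W$.

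All three hold for $t=1$. Suppose that they hold for some $t\le T$.

**Prediction.** The accuracy of $\mathrm{Ev}$ gives $\tilde Z_t\approx_\eta\int\tilde P_te^{f_t}d\pi$. By (a), $\tilde Z_t\approx_{(2t-1)\eta}Z_t$. This proves (b) for $t+1$. Since $2T\eta=\delta/2$, the hypothesis of Lemma 1 holds.

**Update.** After step 2.3, the beam represents

$$U=(1-h_{t+1})\,\tilde Q_t\,e^{f_t}/\tilde q_t+h_{t+1}\ \ge\ h.$$

Comparing with (1) term by term,

$$\tilde Z_tU=(1-h_{t+1})\tilde P_te^{f_t}+h_{t+1}\tilde Z_t\ \approx_{(2t-1)\eta}\ P_{t+1}.$$

The coefficients now sum to at most $t+1\le2T$.

**Reduction.** If the beam has at most $W$ members, then $\tilde Q_{t+1}=U$. Otherwise it has $K(N+1)+1$ members. By Lemma 2, some group has at least $N+2$ of them, so reweighting is possible. It restores $|\mathcal B|\le W$ and preserves the sum of the coefficients. By Lemma 3 and (5),

$$|\tilde Q_{t+1}-U|\le4Te^{-\Lambda}\le\frac{h\delta}{8T}\le\frac\eta2\,U.$$

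In both cases $\tilde Q_{t+1}\approx_\eta U$. This proves (a) and (c) for $t+1$.

The three error bounds follow from (a) and (b) by taking ratios.

**Cost.** Prediction takes at most $W$ calls to $\mathrm{Ev}$. The updates and the grouping take $O(WD^3)$ operations. Horner's rule computes one polynomial $E_k(G_a)$ in $O(kDN)$ operations, and $kD=O(N)$ for fixed $d$. Forming and solving (7) therefore takes $O(N^3)$ operations. For fixed $m$ in the polynomial regime, $D=O(1)$, $K=O(\log T)$ and $N=O(\log^dT)$. $\square$

## B Conjugate and Analytic Models

### B.1 Proof of Corollary 1

Suppose that $\Theta_0\subseteq\Theta$ has probability at least $1-\eta/2$ under $\pi$ and under every segment posterior $e^{F_{a:b}}\pi/M_{a:b}$. Use primes for the model with prior $\pi(\cdot\mid\Theta_0)$. The ratio $M'_{a:b}/M_{a:b}$ equals the posterior probability of $\Theta_0$ divided by its prior probability. Hence $M'_{a:b}\approx_\eta M_{a:b}$. This has three consequences.

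- The original closed form is a valid $\mathrm{Ev}$ for the restricted model.
- Assumption 2 carries over, with $L+1$ in place of $L$.
- By (3), $Z'_t\approx_{\delta/4}Z_t$.

If the restricted model satisfies Assumption 1, Theorem 1 therefore gives $\tilde Z_t\approx_{3\delta/4}Z_t$. It remains to bound $L$ and choose $\Theta_0$.

**Markov Sources.** Let there be $S$ contexts and $A\ge2$ symbols. The Krichevsky–Trofimov bound [23], applied in each context, states that

$$F_{a:b}-\log M_{a:b}\le\tfrac{S(A-1)}2\log(b-a)+O(1)\qquad(a<b).$$

Thus $L=O(\log T)$.

Under the prior or any segment posterior, each transition probability has a Beta$(\alpha,\beta)$ law with $\alpha\ge\frac12$ and $\beta\le T+A$. This law stochastically dominates Beta$(\frac12,T+A)$, whose density at $x$ is at most $\sqrt{(T+A)/x}$. Its mass below $\xi$ is therefore at most $2\sqrt{\xi(T+A)}$.

Let $\Theta_0$ require all transition probabilities to be at least $\xi=(\eta/(4SA))^2/(T+A)$. By a union bound, $\Theta_0$ has the required probability. Let $\psi$ list the logarithms of the transition probabilities, divided by $\log(1/\xi)$. Assumption 1 then holds with $d=SA$, $m=1$ and $B=\log(1/\xi)$.

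**Gaussian Means.** Let $Y=O(s\sqrt{\log T})$ bound the norms of the observations. For a segment with length $n$ and sample mean $\bar y$, direct integration gives

$$\sup_\mu\frac{e^{F_{a:b}(\mu)}}{M_{a:b}}=(1+ns^2)^{d/2}\exp\!\Big(\frac{n\|\bar y\|_2^2}{2(1+ns^2)}\Big)\le(1+Ts^2)^{d/2}e^{Y^2/(2s^2)}.$$

Thus $L=O(\log T)$. Under the prior and every segment posterior, $\mathbb E\|\mu\|_2^2\le Y^2+ds^2$. By Markov's inequality, we may take $\Theta_0$ to be the ball of radius $R_0=\sqrt{2(Y^2+ds^2)/\eta}$. Assumption 1 holds with $\psi(\mu)=\mu/R_0$, $m=2$ and $B=T^{O(1)}$. $\square$

### B.2 Proof of Theorem 2

We may assume that $B_0\ge1$. We use the following result [24, Theorem 8.1]: if a function is holomorphic on $\mathcal E_\rho$ and bounded there by $B_0$, its $j$-th Chebyshev coefficient has modulus at most $2B_0\rho^{-j}$. Applying this in each variable bounds the coefficient of $f_t$ at the multi-index $j$ by $2^dB_0\rho^{-|j|}$, where $|j|=\sum_ij_i$.

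Let $p_t$ keep the terms with $|j|\le m$. On $\Theta$,

$$|f_t-p_t|\le2^dB_0\sum_{|j|>m}\rho^{-|j|}\le2^dB_0\,\rho^{-m/2}(1-\rho^{-1/2})^{-d}.$$

Some $m=O(\log T)$ makes this at most $\eta/(2T)$. By the three-term recurrence, the univariate Chebyshev polynomial of degree $j$ has norm at most $3^j$. Hence $\|p_t\|\le2^dB_03^m(1-1/\rho)^{-d}=T^{O(1)}$, which gives Assumption 1 for the $p_t$.

Cauchy's estimate shows that each $f_t$ is $O(B_0)$-Lipschitz on $\Theta$. Every $\theta\in\Theta$ thus lies in a subcube of side $\Omega(1/(B_0T))$ on which $F_{a:b}\ge F_{a:b}(\theta)-1$. Integrating over this subcube gives Assumption 2 with $L=O(\log T)$.

Use primes for the model with log-likelihoods $p_t$. On every interval, the total log-likelihood changes by at most $\eta/2$. So Assumption 2 holds for this model with $L+1$, and the supplied evidences are a valid $\mathrm{Ev}$ for it. Induction on (1) gives $P'_t\approx_{\eta/2}P_t$ and $Z'_t\approx_{\eta/2}Z_t$. Theorem 1 now yields

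$$\tilde Z_t\approx_{\delta/2+\eta/2}Z_t,\qquad \tilde Q_{t+1}\approx_{\delta+\eta}Q_{t+1}.$$

Replacing the $p_s$ by the original $f_s$ in the beam adds at most $\eta/2$ to the second error. The stated bound therefore also holds for a mixture of the original hypotheses.

Finally, $D=O(\log^dT)$, both $k$ and $K$ are $O(\log^{d+1}T)$, and $N=O((km)^d)=O(\log^{d(d+2)}T)$. Thus $W=O((\log T)^{d^2+3d+1})$. $\square$

## C Smoothing and Regret

**Proof of Corollary 2.** Let $Z^{\leftarrow}_t$ be the marginal likelihood of rounds $t,\dots,T$, given that a segment starts at $t$. By (3) and the independence of the changes, the desired probability is

$$h_tZ_{t-1}Z^{\leftarrow}_t/Z_T .$$

Consider the reversed model, with $f'_s=f_{T+1-s}$ and with $h'_s=h_{T+2-s}$ for $2\le s\le T$. It has the same segment evidences, so it satisfies both assumptions. By (3), its marginal likelihood after $T+1-t$ rounds is $Z^{\leftarrow}_t$. Theorem 1 approximates each of the three likelihoods within a factor $e^{\pm\delta/2}$. $\square$

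**Proof of Corollary 3.** By (1) and (2),

$$Z_{b-1}\ge w_{a,b-1}M_{a:b}\ge h_aZ_{a-1}M_{a:b}/e,$$

because $(1-1/T)^{T-1}\ge1/e$. Theorem 1 then gives

$$\sum_{t=a}^{b-1}-\log\tilde q_t=\log\frac{\tilde Z_{a-1}}{\tilde Z_{b-1}}\le-\log M_{a:b}+\log\frac1{h_a}+1+\delta .$$

The function $U$ in Appendix A.4 satisfies $\int U\,d\pi\approx_\eta1$, so $\int\tilde Q_t\,d\pi\approx_{2\eta}1$ in every round. The total mass of $\tilde q_t$ over the possible observations is therefore within a factor $e^{\pm3\eta}$ of one. Normalization costs at most $3T\eta<\delta$ in total. $\square$

## D Lower Bounds

Both constructions have $f_t\le0$, with $f_t=0$ after round $n$. Write $P=P_{n+1}$ and $w_a=w_{a,n+1}$. Induction on (1) gives $P\le1$. Keeping only the segmentation with no change before round $a$, and using $(1-1/T)^T\ge1/4$, gives

$$w_a\ge M_{1:a}/(4T). \tag{10}$$

We multiply the approximation $R$ by $Z_n$, so that $R\approx_\delta P$. Since $\delta=T^{-2}$,

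$$|R-P|\le2T^{-2},\qquad R\le2. \tag{11}$$

### D.1 Proof of Theorem 3

We place a grid of hypotheses at each of $\Theta(\log T)$ scales. If the approximation has too few components at one scale, a nonnegative test polynomial distinguishes it from $P$.

**A Totally Ordered Grid.** Let $\ell=\lfloor c\log T/\log\log T\rfloor$, where $c>0$ is a small constant depending on $d$. For $z\in\{0,\dots,\ell-1\}^d$, define

$$\operatorname{rk}(z)=\sum_{i=1}^dz_i\ell^{i-1},\qquad x_i(z)=\frac13+\frac{\ell\operatorname{rk}(z)+z_i}{3\ell^{d+1}} .$$

The points $x(z)$ lie in $[\frac13,\frac23]^d$, and every coordinate increases strictly with $\operatorname{rk}(z)$.

The map $z\mapsto x(z)$ has an affine inverse. With $u_i=\ell^{d+1}(3x_i-1)$, it is

$$\zeta_i(x)=u_i-\frac{\sum_{j=1}^d\ell^ju_j}{1+\sum_{j=1}^d\ell^j},\qquad\text{and}\qquad\|\zeta_i\|\le8\ell^{d+1}.$$

Consider the interpolation polynomials

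$$A_z(x)=\prod_{i=1}^d\ \prod_{\substack{0\le j<\ell\\ j\ne z_i}}\frac{\zeta_i(x)-j}{z_i-j}.$$

They satisfy $A_z(x(z'))=\mathbf 1\{z=z'\}$. They have degree at most $d\ell$ and norm at most $(9\ell^{d+1})^{d\ell}$. For small enough $c$ and large $T$,

$$\sum_z\|A_z\|\le T^{0.05}. \tag{12}$$

**The Data.** Let $\lambda=e^{20}$ and $J_0=\lfloor\log T/(400d)\rfloor$. Take the $n=J_0\ell^d$ vectors

$$-\lambda^j\log x(z),\qquad J_0<j\le2J_0,\quad z\in\{0,\dots,\ell-1\}^d,$$

where the logarithm acts on each coordinate. At scale $j$, all coordinates lie in $[\lambda^j\log\frac32,\ \lambda^j\log3]$. These ranges are disjoint, so the $n$ vectors are totally ordered coordinatewise. List them as $v^{(1)}\ge\dots\ge v^{(n)}$, put $v^{(n+1)}=0$, and set $\phi_t=v^{(t)}-v^{(t+1)}$ for $t\le n$. Then

$$P(\theta)=\sum_{a=1}^{n+1}w_ae^{-\langle v^{(a)},\theta\rangle}.$$

All coordinates are at most $\sigma=2T^{1/(10d)}$. Every segment evidence is therefore at least $(2\sigma)^{-d}=4^{-d}T^{-0.1}$. These two bounds prove the first claim of the theorem for large $T$. By (10), they also give $w_a=\Omega(T^{-1.1})$.

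**The Test Polynomial.** Define band $j$ as the set of $s\in[0,\infty)^d$ whose first coordinate lies in $[\lambda^{j-1/2},\lambda^{j+1/2})$. The bands are disjoint. Suppose that $W'<J_0\ell^d$. Then some band $j\in(J_0,2J_0]$ contains fewer than $\ell^d$ of the vectors $s^{(i)}$. Fix this $j$, and write $X(s)=e^{-s/\lambda^j}\in[0,1]^d$.

By counting dimensions, there is a polynomial $A=\sum_z\alpha_zA_z$ with $\max_z|\alpha_z|=1$ that vanishes at $X(s^{(i)})$ for every $s^{(i)}$ in band $j$. Let $\omega=\lceil(\log T)/5\rceil$, and define

$$\Phi(x)=A(x)^2\,\big(x_1(1-x_1)\big)^{\omega}=\sum_\nu\beta_\nu x^\nu .$$

This polynomial is nonnegative on $[0,1]^d$. By (12), $\|\Phi\|\le T^{0.1}2^\omega\le2T^{0.24}$.

The degree of $\Phi$ is $O(\log T)$, which is less than $\lambda^j$ for large $T$. The points $\nu/\lambda^j$ with $\beta_\nu\ne0$ therefore lie in $\Theta$. So we may define the linear functional

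$$\mathcal L(F)=\sum_\nu\beta_\nu F(\nu/\lambda^j),\qquad\text{for which}\qquad\mathcal L\big(e^{-\langle s,\cdot\rangle}\big)=\Phi(X(s)).$$

**The Contradiction.** Choose $z$ with $|\alpha_z|=1$. One of the $v^{(a)}$ has $X(v^{(a)})=x(z)$, and $\Phi(x(z))\ge(2/9)^\omega=\Omega(T^{-0.31})$. All other terms of $\mathcal L(P)$ are nonnegative, so

$$\mathcal L(P)=\Omega(T^{-1.41}).$$

Components of $R$ in band $j$ contribute zero to $\mathcal L(R)$. For $s$ outside the band, either $1-X_1(s)\le\lambda^{-1/2}$ or $X_1(s)\le e^{-\sqrt\lambda}\le\lambda^{-1/2}$. In both cases,

$$\Phi(X(s))\le T^{0.1}\lambda^{-\omega/2}\le T^{-1.9}.$$

The coefficients of $R$ sum to $R(0)\le2$, so $\mathcal L(R)\le2T^{-1.9}$. But (11) gives

$$|\mathcal L(P)-\mathcal L(R)|\le2T^{-2}\|\Phi\|\le4T^{-1.76}.$$

These estimates are incompatible for large $T$. Hence $W'\ge J_0\ell^d$, which is the stated bound.

**One Dimension.** For $d=1$, we have $\zeta_1(x)=\ell^2(3x-1)/(\ell+1)$, whose norm is at most $4\ell$. Thus

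$$\|A_z\|\le\frac{(5\ell)^{\ell-1}}{z!\,(\ell-1-z)!}\le\frac{(10\ell)^{\ell-1}}{(\ell-1)!}\le(10e)^\ell .$$

So (12) holds with $\ell=\lfloor c\log T\rfloor$. The rest of the proof is unchanged, and it gives $W'=\Omega(\log^2T)$. $\square$

### D.2 Proof of Theorem 4

Fix a smooth function $\chi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. Let $\gamma=100/T$ and $n=\lfloor cT^{1/r}\rfloor$. For $t\le n$, set

$$\theta_t=\frac{t-1/2}{n},\qquad f_t(\theta)=-\gamma\,\chi\big(n(\theta-\theta_t)\big).$$

For a small enough constant $c>0$ and large $T$, we have $n<T$, $\gamma\le1$ and $\|f_t\|_{C^r}\le1$. The supports are disjoint, so $-1\le F_{a:b}\le0$. Thus Assumption 2 holds with $L=1$, and (10) gives $w_a\ge1/(12T)$.

We have $F_{a:n+1}(\theta_t)=-\gamma\,\mathbf 1\{a\le t\}$. For $2\le a\le n$, hypothesis $a$ is therefore the only one that takes different values at $\theta_{a-1}$ and $\theta_a$. It follows that

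$$P(\theta_{a-1})-P(\theta_a)=w_a(1-e^{-\gamma})\ge\frac{\gamma}{24T}>\frac4{T^2}.$$

If $R$ omits hypothesis $a$, then $R(\theta_{a-1})=R(\theta_a)$, and (11) bounds this difference by $4/T^2$. Hence $R$ uses all of the hypotheses $2,\dots,n$. $\square$
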